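# A Tight Bound for Training Support Vector Machines by Splitting Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard adaptive way of training a support vector machine (SVM) on cluster centers: train on the centers, split every cluster that straddles the margin, and repeat. The method is known to terminate, but the available bounds on its number of rounds are polynomial in the sample size $n$ or in the inverse accuracy $1/\varepsilon$. Our main result is that the worst-case number of rounds in dimension $d$ is $\Theta(d^2L^2)$, where $L$ bounds the logarithms of $n$, $1/\varepsilon$ and the inverse regularization coefficient, and is at least a constant times $\log d$. Consequently, for linear and Gaussian kernels in fixed input dimension, a number of representatives polylogarithmic in $n$ recovers the stability and the PAC bound of the exact SVM. The upper bound also covers the adaptive partition method of two-stage stochastic programming, whose previous bound was exponential in the dimension.

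**Keywords:** Support Vector Machines, Approximate Solutions, Adaptive Clustering, Iteration Complexity

## 1 Introduction

A large training set can be made manageable by clustering it and keeping one weighted center per cluster. The SVM trained on the centers is called an *approximate SVM*, and the one trained on all the data is the *exact SVM*. The basic question is how much clustering it takes for the first to be as good as the second. Two classes of algorithms have been studied.

Algorithms in the first class cluster the data once. Cao and Boley [5] sought to justify them by showing that the approximate SVM has the uniform stability of the exact one, whatever the partition. We will see in section 2 that this property can fail. Moreover, a clustering chosen from the data alone may need $\Omega(n)$ representatives to come within $1/n$ of the exact SVM, even on the real line.

Algorithms in the second class use the approximate SVM to decide which clusters to split. Such loops were proposed by Yu, Yang and Han [21] and by Boley and Cao [3]. We analyze the version of Park and Klabjan [13], which we denote by $\mathcal A_{\rm split}$. The same idea is used for risk minimization [8] and, as the adaptive partition method, in stochastic programming [14, 16].

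Few rounds are observed in experiments, but the known guarantees are weak. The termination argument of [13, 16] allows $n$ rounds. The cutting-plane analysis of [11, 17] gives $O(1/(\lambda\varepsilon))$ rounds for regularization coefficient $\lambda$. For stochastic programs, Forcier and Leclère [10] obtained a bound that grows like $(1/\varepsilon)^d$. There is also a reason to expect slow convergence. The method minimizes a lower model of the objective with no step size or trust region, as Kelley's cutting-plane method does, and Kelley's method can take exponentially many steps in $d$ [12, section 3.3].

We will prove that $\mathcal A_{\rm split}$ needs $O(d^2L^2)$ rounds on every dataset and from every initial partition, and that both squares are necessary. The proof measures progress inside the clusters. Until the optimality gap halves, every round shrinks, in a suitable sense of volume, a constant share of the clusters that hide the gap.

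Section 2 describes $\mathcal A_{\rm split}$. Section 3 proves the upper bound, the lower bound and the resulting PAC bound. Section 4 gives further consequences and compares them with related work, and section 5 concludes.

## 2 Approximate SVMs with Adaptive Clusters

Let $(\mathbf x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, be training data with $y_i\in\{1,-1\}$. Let $\phi$ be the feature map of a kernel with $\|\phi(\mathbf x)\|\le\chi$ for all $\mathbf x$. Write $\mathbf z_i=y_i\phi(\mathbf x_i)$, and call $r_i(\mathbf w)=1-\langle\mathbf w,\mathbf z_i\rangle$ the *residual* of datum $i$. As in [5], there is no bias term. With $[a]_+=\max(a,0)$, the exact SVM $\mathbf w^*$ minimizes

$$R(\mathbf w)=\lambda\|\mathbf w\|^2+\frac1n\sum_i[r_i(\mathbf w)]_+ .$$

Let $\mathcal P$ partition the data into clusters, each with a single label. Replacing each datum by the feature-space center of its cluster turns $R$ into

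$$R_{\mathcal P}(\mathbf w)=\lambda\|\mathbf w\|^2+\frac1n\sum_{C\in\mathcal P}\Big[\sum_{i\in C}r_i(\mathbf w)\Big]_+ ,$$

whose minimizer is the approximate SVM of [5].

---

**Algorithm 1** Algorithm $\mathcal A_{\rm split}$

**Require:** Training data, kernel, coefficient $\lambda>0$, initial partition $\mathcal P_1$, number of rounds $T$.

1. For $t=1,\dots,T$:
   - Train the approximate SVM $\mathbf w_t=\operatorname{argmin}R_{\mathcal P_t}$.
   - Form $\mathcal P_{t+1}$ by dividing every cluster into its data with $r_i(\mathbf w_t)>0$ and its data with $r_i(\mathbf w_t)\le0$, discarding empty parts.
2. **Return** $\mathbf w_T$.

---

We have $R_{\mathcal P_t}\le R_{\mathcal P_{t+1}}\le R$ and $R_{\mathcal P_{t+1}}(\mathbf w_t)=R(\mathbf w_t)$. Comparison with $\mathbf w=0$ shows that all these objectives have minimum at most $1$ and minimizers of norm at most $\lambda^{-1/2}$. The *gap* $\Delta_t=\min R-\min R_{\mathcal P_t}$ is therefore non-increasing and at most $1$. Strong convexity gives $R(\mathbf w^*)\ge R_{\mathcal P_t}(\mathbf w^*)\ge R_{\mathcal P_t}(\mathbf w_t)+\lambda\|\mathbf w_t-\mathbf w^*\|^2$, so

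$$\lambda\|\mathbf w_t-\mathbf w^*\|^2\le\Delta_t.\tag{2.1}$$

The next two remarks show why one round is not enough. Both use the linear kernel on $[0,1]$, with all labels equal to $1$.

**Remark 2.1.** Lemma 3.2 of [5] asserts that replacing one datum changes the predictions of an approximate SVM by at most $\chi^2/(\lambda n)$, for every partitioning rule. Take $\lambda=1/8$ and $n$ divisible by $4$, with half of the data at $0$ and half at $1$. Two clusters with center $1/2$ give $w=2$. Now move one datum from $0$ to $1/2$, and separate the ones from the rest. This gives $w=1$, so the change does not tend to zero. The proof in [5] uses $[1-a]_+-[1-b]_+\le b-a$, which fails for $a=2$, $b=1$. ■

**Remark 2.2.** Let $x_i=i/n$, and fix $k$ clusters without reference to $\lambda$, as $k$-means or random partitioning does. Put $h(u)=n^{-2}\sum_{i<n/u}i$, which is $1/(2u^2)+O(1/n)$ on $[2,3]$. The exact SVM for $\lambda=h(u)/(2u)$ is $u$.

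The aggregated loss is affine on some interval $I\subset[2,3]$ of length $1/(k+1)$. Let $u_1,u_2$ trisect $I$. Suppose both corresponding approximate SVMs have error at most $\delta<|I|/3$. Their optimality conditions put the slope on $I$ within $\delta/2$ of both $-h(u_1)$ and $-h(u_2)$. Hence one of the two errors is at least $1/(81(k+1))-O(1/n)$. ■

## 3 Convergence and Generalization of the Approximate SVM

### 3.1 Volumes of Clusters

We prove the upper bound for a wider class of problems. Let $\Psi$ be a convex function on a convex set $W$, and let $v_1,\dots,v_n:W\to\mathbb R^m$ be affine. Let $\Pi\subset\mathbb R^m$ be nonempty, compact and convex, and put $\sigma(a)=\max_{\pi\in\Pi}\langle\pi,a\rangle$. Writing $v_C=\sum_{i\in C}v_i$, define

$$F(\mathbf w)=\Psi(\mathbf w)+\sum_i\sigma(v_i(\mathbf w)),\qquad F_{\mathcal P}(\mathbf w)=\Psi(\mathbf w)+\sum_{C\in\mathcal P}\sigma(v_C(\mathbf w)).$$

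The SVM is the case $\Pi=[0,1]$, $v_i=r_i/n$.

Let $d_1$ be the dimension of the span $\mathcal V$ of the maps $v_i$. Let $d_2$ be the dimension of the span of the real functions $\langle\pi,v_i(\cdot)\rangle$, $\pi\in\Pi$, $i\in[n]$. Let $M>0$ satisfy

$$\sum_i|\langle\pi-\pi',v_i(\mathbf w)\rangle|\le M\qquad\text{for all }\pi,\pi'\in\Pi,\ \mathbf w\in W.$$

**DEFINITION 3.1.** *A sequence of partitions $\mathcal P_t$ and points $\mathbf w_t\in W$ is a $\tau$-run if, for all $t$:*

- **Assumption I:** *$\mathcal P_{t+1}$ refines $\mathcal P_t$;*
- **Assumption II:** *$F_{\mathcal P_t}(\mathbf w_t)\le\inf F_{\mathcal P_t}+\tau$;*
- **Assumption III:** *$F(\mathbf w_t)\le F_{\mathcal P_{t+1}}(\mathbf w_t)+\tau$.*

*Its gaps are $\Delta_t=\inf F-\inf F_{\mathcal P_t}$.*

The gaps are non-negative and non-increasing because $\sigma$ is subadditive.

For $S\subseteq[n]$, let $Z(S)=\sum_{i\in S}[0,v_i]\subset\mathcal V$ be the Minkowski sum of the segments from $0$ to $v_i$. Fix $\theta>0$ and put

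$$V(S)=\operatorname{vol}\big(Z(S)+\theta Z([n])\big),$$

where volume is taken in $\mathcal V$. We call $B\subseteq C$ a *small part* of $C$ if $V(B)\le\frac34V(C)$, and a *large part* otherwise. For a linear functional $\ell$ on $\mathcal V$, write $|\ell|_S=\sum_{i\in S}|\ell(v_i)|$. This is the width of $Z(S)$ along $\ell$.

**LEMMA 3.1.** *In a decreasing chain of subsets of $[n]$, at most $d_1\log_{4/3}(1+1/\theta)$ steps pass to a small part. If $B$ is a large part of $C$, then every linear functional $\ell$ satisfies*

$$|\ell|_{C\setminus B}\le\tfrac13\big(|\ell|_B+\theta|\ell|_{[n]}\big).\tag{3.1}$$

*Proof.* The function $V$ is monotone, and $V(S)/\operatorname{vol}Z([n])$ lies between $\theta^{d_1}$ and $(1+\theta)^{d_1}$. This proves the first claim.

For the second, assume $\ell\ne0$. Let $X$ be a convex body of width $b$ along $\ell$, and let $v\neq0$. Each chord of $X$ parallel to $v$ is a translate of some $[0,cv]$ with $c|\ell(v)|\le b$. Adding $[0,v]$ to $X$ increases $c$ by one. By Fubini's theorem the volume grows by a factor of at least $(b+|\ell(v)|)/b$, which is the factor by which the width grows. Adding the segments of $C\setminus B$ one at a time gives

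$$\frac43>\frac{V(C)}{V(B)}\ge\frac{|\ell|_C+\theta|\ell|_{[n]}}{|\ell|_B+\theta|\ell|_{[n]}},$$

and (3.1) follows. ■

### 3.2 Analysis of Algorithm $\mathcal A_{\rm split}$

The following lemma bounds the time needed to halve the gap.

**LEMMA 3.2.** *Let $\tau>0$ and $\Delta\ge33\tau$. In a $\tau$-run, at most $16\,d_1d_2\log_{4/3}(1+nM/\tau)$ rounds satisfy $\Delta<\Delta_t\le2\Delta$.*

*Proof.* Take $\theta=\tau/(nM)$, and let $t_0$ be the first such round. By Fact I in the Appendix, there are $\bar\pi_i,\pi_i^*\in\Pi$, with $\bar\pi_i$ constant on each cluster of $\mathcal P_{t_0}$, such that throughout $W$

$$\bar\Lambda:=\Psi+\sum_i\langle\bar\pi_i,v_i\rangle\ge\inf F_{\mathcal P_{t_0}},\qquad \Psi+\sum_i\langle\pi^*_i,v_i\rangle\ge\inf F.$$

Put $u_i(\mathbf w)=\langle\pi_i^*-\bar\pi_i,v_i(\mathbf w)\rangle$. The vectors $(u_i(\mathbf w))_{i\in[n]}$ lie in a subspace of dimension at most $d_2$. Fact II therefore gives weights $m_i\ge0$ with

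$$\sum_im_i\le d_2,\qquad|u_i(\mathbf w)|\le m_i\sum_j|u_j(\mathbf w)|\quad\text{for all }\mathbf w\in W.\tag{3.2}$$

Fix a round $t$ with $\Delta<\Delta_t\le2\Delta$. Let $J_t$ be the set of data whose cluster in $\mathcal P_{t+1}$ is a small part of their cluster in $\mathcal P_t$. We will show

$$\sum_{i\in J_t}m_i\ge\frac1{16}.\tag{3.3}$$

By Lemma 3.1, each datum belongs to at most $d_1\log_{4/3}(1+1/\theta)$ of the sets $J_t$. Summing (3.3) over $t$ and using $\sum m_i\le d_2$ will then prove the lemma.

From now on all functions are evaluated at $\mathbf w_t$. Put

$$Y=\sum_i[u_i]_+,\qquad E=F_{\mathcal P_t}-\bar\Lambda .$$

For a subset $S$ of a cluster of $\mathcal P_t$, let $\bar\pi$ be the common value of $\bar\pi_i$ on that cluster, and put $g(S)=\sigma(v_S)-\langle\bar\pi,v_S\rangle\ge0$. Then $E=\sum_{C\in\mathcal P_t}g(C)\ge0$. Assumption II gives

$$E\le\Delta_{t_0}-\Delta_t+\tau\le\Delta+\tau,\qquad \sum_iu_i\ge\inf F-F_{\mathcal P_t}+E\ge\Delta-\tau+E.$$

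In particular $\sum_iu_i>0$, and

$$Y\ge32\tau,\qquad E\le\tfrac12Y+\tau,\qquad\sum_i|u_i|\le2Y.\tag{3.4}$$

We next bound the contribution of large parts to $Y$. For $B\in\mathcal P_{t+1}$ put $e(B)=\sum_{i\in B}\sigma(v_i)-\sigma(v_B)\ge0$. Assumption III says that $\sum_Be(B)\le\tau$. Since $[u_i]_+\le\sigma(v_i)-\langle\bar\pi,v_i\rangle$, we have

$$\sum_{i\in B}[u_i]_+\le g(B)+e(B).\tag{3.5}$$

Suppose $B\in\mathcal P_{t+1}$ is a large part of $C\in\mathcal P_t$. Choose $\pi_B\in\Pi$ with $\langle\pi_B,v_B\rangle=\sigma(v_B)$, and let $\ell(v)=\langle\pi_B-\bar\pi,v(\mathbf w_t)\rangle$. Then

$$\ell(v_B)=g(B),\qquad\ell(v_C)\le g(C),\qquad\theta|\ell|_{[n]}\le\tau/n.$$

Also $[-\ell(v_i)]_+\le\sigma(v_i)-\langle\pi_B,v_i\rangle$. These bounds sum to $e(B)$ over $B$, so $|\ell|_B\le g(B)+2e(B)$. There are two cases.

If $B$ is the only large part of $C$ in $\mathcal P_{t+1}$, we use (3.1) to get

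$$g(B)-g(C)\le|\ell|_{C\setminus B}\le\tfrac13\big(g(B)+2e(B)+\tau/n\big).$$

Hence $g(B)\le\frac32g(C)+e(B)+\tau/(2n)$.

If $C$ has another large part $B'$, we apply (3.1) to both parts with the same $\ell$. This gives $3|\ell|_B\le|\ell|_{B'}+\tau/n$ and $3|\ell|_{B'}\le|\ell|_B+\tau/n$. Hence $g(B)\le|\ell|_B\le\tau/(2n)$.

There are at most $n$ parts. Summing (3.5) over the large ones and using (3.4), we obtain

$$\sum_{i\notin J_t}[u_i]_+\le\tfrac32E+\tfrac52\tau\le\tfrac34Y+4\tau\le\tfrac78Y.$$

Thus $\sum_{i\in J_t}|u_i|\ge Y/8\ge\frac1{16}\sum_i|u_i|>0$. Together with (3.2), this proves (3.3). ■

Applying Lemma 3.2 with $\tau=\varepsilon/33$ and $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives the general upper bound.

**THEOREM 3.1.** *In an $(\varepsilon/33)$-run with $\Delta_1>\varepsilon>0$, the number of rounds with $\Delta_t>\varepsilon$ is at most*

$$16\,d_1d_2\,\log_{4/3}\!\Big(1+\frac{33nM}{\varepsilon}\Big)\Big\lceil\log_2\frac{\Delta_1}{\varepsilon}\Big\rceil .$$

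For SVMs, the data need only be close to a low-dimensional subspace.

**THEOREM 3.2.** *Let $0<\varepsilon<1$, and suppose every $\mathbf z_i$ is within $\varepsilon\sqrt\lambda/200$ of a common subspace of dimension $d$. From any initial partition, the number of rounds of $\mathcal A_{\rm split}$ with $\Delta_t>\varepsilon$ is at most*

$$16(d+1)^2\log_{4/3}\!\Big(1+\frac{66\,n(1+\chi/\sqrt\lambda)}{\varepsilon}\Big)\Big\lceil\log_2\frac2\varepsilon\Big\rceil .$$

*This remains true if, in each round, the splitting threshold $0$ is replaced by any number in $[0,\varepsilon/200]$.*

*Proof.* Let $W$ be the ball of radius $\lambda^{-1/2}$. The algorithm produces an $(\varepsilon/200)$-run for $R$. Projecting the $\mathbf z_i$ onto the subspace changes $R$ and every $R_{\mathcal P}$ by at most $\varepsilon/200$ on $W$. The same sequence is therefore a $(3\varepsilon/200)$-run for the projected problem, and its gaps change by at most $\varepsilon/100$.

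The projected problem has $d_1,d_2\le d+1$ and initial gap at most $1$, and we can take $M=1+\chi/\sqrt\lambda$. Since $3/200<1/66$, Theorem 3.1 applies with $\varepsilon/2$ in place of $\varepsilon$. ■

### 3.3 A Matching Lower Bound

We now construct $N$ clusters, with $N$ of order $dL$, which the algorithm takes apart one after another at the rate of one datum per round. The construction rests on an $N\times N$ matrix of small rank with a triangular sign pattern.

Fix integers $p\ge1$ and $q\ge\max(2,\log_2p)$, and let $N=pq$. Define $\xi_1,\dots,\xi_N$ by $\xi_j=16^q(2p-j)$ for $j\le p$, and $\xi_{j+p}=\xi_j/16$. These are strictly decreasing positive multiples of $16$. Hence $\xi_j^2\ge256$ and $\xi_j^2-\xi_{j+1}^2\ge768$. With $\mathbb I$ denoting an indicator, put

$$A_{ij}=\mathbb I_{i\equiv j\ (\mathrm{mod}\ p)}\;\xi_i\xi_j\Big(\frac{j-i}p+\frac12\Big)+\frac{j-i+1/2}{N^2}.$$

**LEMMA 3.3.** *We have $A_{ij}>0$ for $i\le j$, and $A_{ij}<0$ for $i>j$. Moreover,*

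$$\sum_{j\le i<h}A_{ij}\ge\frac{\xi_j^2}3\qquad(j<h\le N+1),\tag{3.6a}$$

$$\sum_{h\le i<j}A_{ij}\le\frac{\xi_h^2-\xi_j^2}7\qquad(1\le h<j).\tag{3.6b}$$

*Proof.* The signs follow from the definition. The second term of $A_{ij}$ contributes at most $1$ in absolute value to either sum.

In (3.6a), the first term contributes at least $\xi_j^2\big(\frac12-\sum_{s\ge1}16^{-s}(s-\frac12)\big)\ge0.46\,\xi_j^2$, which suffices.

In (3.6b), the first term at index $i=j-sp$ is

$$\xi_j^2\,16^s(s+\tfrac12)\le\tfrac18\xi_j^2(256^s-256^{s-1})=\tfrac18(\xi_i^2-\xi_{i+p}^2).$$

These bounds telescope to at most $(\xi_h^2-\xi_j^2)/8$. Finally, $1\le(\xi_h^2-\xi_j^2)/56$. ■

Let $T(d,L)$ be the largest number of rounds of $\mathcal A_{\rm split}$ with $\Delta_t>2^{-L}$. The maximum is over datasets of size $n\le2^L$ in the unit ball of $\mathbb R^d$ with the linear kernel, coefficients $\lambda\ge2^{-L}$, and initial partitions. We arrive at the main result.

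**THEOREM 3.3.** *There is an absolute constant $c$ such that $T(d,L)=\Theta(d^2L^2)$ whenever $d\ge c$ and $L\ge c\log d$.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, we first build a sum of positive parts of affine functions, and then turn it into an SVM. Constants hidden in $O(\cdot)$ are absolute. Note that $N\le2^{O(q)}$.

*The domain.* Put

$$S_j=\sum_{i\ge j}A_{ij}\ge\frac{\xi_j^2}3,\qquad c_j=-\frac{\xi_j^2}4-\sum_{i<j}A_{ij}.$$

Divide the coordinates of $\mathbb R^{11p}$ into $p$ blocks of size $11$. Let $\mathbf g_j$ be zero outside block $j\bmod p$, and let that block equal

$$\big(1,\ j,\ j^2,\ \xi_j,\ j\xi_j,\ c_j,\ \xi_j^{-2},\ 1/S_j,\ j/S_j,\ \xi_j/S_j,\ j\xi_j/S_j\big).$$

The entries are rationals with $O(q)$ bits. Let $Q$ be the convex hull of the $\mathbf g_j$. Our variable is $\omega\in\mathbb R^{22p}$, and we write $\omega_{jl}=(\mathbf g_j,\mathbf g_l)$.

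A point belongs to $Q$ exactly when each block lies in the cone of its $q$ generators and the first coordinates of the blocks sum to $1$. Any point can be moved into $Q$ by projecting each block onto its cone and then rescaling. (If the projection is zero, take any point of $Q$.) By Fact III, the distance moved is at most $2^{O(q)}$ times the total violation of the defining inequalities. Hence there is a family $\mathcal H$ of at most $2^{O(q)}$ affine functions, with coefficients at most $2^{O(q)}$, such that

$$\sum_{h\in\mathcal H}[h(\omega)]_+\ge\operatorname{dist}(\omega,Q\times Q),\tag{3.7}$$

and the left side vanishes on $Q\times Q$.

*The clusters.* Let $\kappa=2^{O(q)}$ exceed all $|c_j|$ and all $|A_{ii}A_{kl}/S_l|$. Let $\gamma\in(0,1)$ be chosen below. For $i,k\in[N]$, take affine functions with the values

$$a_i(\omega_{jl})=A_{ij},\qquad b_{ik}(\omega_{jl})=-\frac{A_{ii}A_{kl}}{S_l}-\kappa(i-j)^2,\qquad o(\omega_{jl})=\kappa+c_j+\gamma\xi_l^{-2}.$$

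They exist, with coefficients at most $2^{O(q)}$, because on each block these expressions are linear in the eleven listed coordinates.

The terms of our problem are these functions and the functions $\kappa'h$, $h\in\mathcal H$, with $\kappa'$ also chosen below. The initial clusters are $C_i=\{a_i,b_{i1},\dots,b_{iN}\}$ for $i\in[N]$, and all other terms are singletons.

Let $\mathcal P(j,l)$ be the following partition. The clusters $C_1,\dots,C_{j-1}$ have been broken into singletons, the terms $b_{j1},\dots,b_{j,l-1}$ have been removed from $C_j$ as singletons, and nothing else has been split. Let $G_{jl}$ be the sum, over its clusters, of the positive part of the cluster's total.

At $\omega_{jl}$, Lemma 3.3 shows that $a_i$ is positive for $i\le j$ and $b_{jk}$ is positive for $k>l$. All other $a_i$ and $b_{ik}$ are negative. Splitting $\mathcal P(j,l)$ at $\omega_{jl}$ therefore removes only $b_{jl}$. The result is $\mathcal P(j,l+1)$, or $\mathcal P(j+1,1)$ if $l=N$.

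*The minimizers.* We claim that for some $\mu\ge2^{-O(q)}$, and for all $j,l$ and $\omega$,

$$G_{jl}(\omega)\ge G_{jl}(\omega_{jl})+\mu\|\omega-\omega_{jl}\|.\tag{3.8}$$

Let $f=a_j+\sum_{k\ge l}b_{jk}$ be the total of what remains of $C_j$. Then

$$\frac{f(\omega_{jl'})}{A_{jj}}=1-\frac1{S_{l'}}\sum_{k\ge l}A_{kl'}.$$

This is $0$ for $l'=l$ and at least $1$ for $l'<l$. For $l'>l$ it equals $-S_{l'}^{-1}\sum_{l\le k<l'}A_{kl'}$, which by (3.6) is at least $-\frac37(\xi_l^2-\xi_{l'}^2)/\xi_{l'}^2$.

Put

$$\alpha=\frac{\gamma\xi_l^{-2}}{A_{jj}}\in(0,1),\qquad\Lambda=o+\sum_{i<j}a_i+\alpha f.$$

By (3.7) and the signs found above,

$$G_{jl}\ge\Lambda+\kappa'\operatorname{dist}(\cdot,Q\times Q),\qquad G_{jl}(\omega_{jl})=\Lambda(\omega_{jl})=\kappa-\frac{\xi_j^2}4+\gamma\xi_l^{-2}.\tag{3.9}$$

We compare $\Lambda(\omega_{jl})$ with the values at the other points $\omega_{j'l'}$. For $j'=j$, the bounds on $f$ give

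$$\Lambda(\omega_{jl'})-\Lambda(\omega_{jl})\ge\begin{cases}\gamma\xi_{l'}^{-2},&l'<l,\\[2pt]\frac47\gamma(\xi_{l'}^{-2}-\xi_l^{-2}),&l'>l.\end{cases}$$

For $j'\ne j$, consider $\Phi(j')=c_{j'}+\sum_{i<j}A_{ij'}$, which satisfies $\Phi(j)=-\xi_j^2/4$. If $j'<j$, then (3.6a) gives $\Phi(j')>0$. If $j'>j$, then (3.6b) gives $\Phi(j')-\Phi(j)\ge\frac3{28}(\xi_j^2-\xi_{j'}^2)$. In both cases $\Phi(j')-\Phi(j)\ge64$.

Choose $\gamma\ge2^{-O(q)}$ so small that $\gamma\xi_{l'}^{-2}+\alpha|f(\omega_{j'l'})|\le1$ for all indices. Then $\Lambda(\omega_{j'l'})-\Lambda(\omega_{jl})\ge62$ for $j'\ne j$.

All these differences are at least $2^{-O(q)}$, and $Q\times Q$ has diameter at most $2^{O(q)}$. Taking convex combinations gives $\Lambda(\omega)\ge\Lambda(\omega_{jl})+\mu\|\omega-\omega_{jl}\|$ on $Q\times Q$, with $2^{-O(q)}\le\mu\le1$. Now choose $\kappa'=2^{O(q)}$ to exceed $\mu$ plus the Lipschitz constant of every $\Lambda$. Comparing $\omega$ with its nearest point in $Q\times Q$ and using (3.9) proves (3.8).

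*The SVM.* Add one coordinate, so that $\mathbf w=(w_0,\omega)$. Represent each term $\beta+\langle\mathbf a,\omega\rangle$ by the datum $\mathbf z=(1-\beta,-\mathbf a)$. Its residual equals the term plus $(1-\beta)(1-w_0)$.

Take an integer $H=2^{O(q)}$ with $H\ge\mu+\sum|1-\beta|$, summed over all terms. Add a cluster of $2H$ copies of $(1,\mathbf 0)$ and a cluster of $H$ copies of $(-1,\mathbf 0)$. These two clusters never split. Their total loss is at least $2H+H|w_0-1|$, with equality at $w_0=1$.

By (3.8), the total aggregated loss for $\mathcal P(j,l)$ grows at rate at least $\mu$ away from $\mathbf w_{jl}=(1,\omega_{jl})$. The sample size is $n\le2^{O(q)}$. Choose $\lambda\ge2^{-O(q)}$ with $2n\lambda\|\mathbf w_{jl}\|\le\mu$ and $n\lambda\|\mathbf w_{jl}\|^2\le1$ for all $j,l$. Then $\mathbf w_{jl}$ minimizes $R_{\mathcal P(j,l)}$.

The algorithm thus visits all the partitions $\mathcal P(j,l)$ in order. For $j<N$, equation (3.9) gives

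$$n\big(\min R_{\mathcal P(N,1)}-\min R_{\mathcal P(j,l)}\big)\ge768/4-2>1.$$

So $\Delta_t>1/n$ during the first $N(N-1)$ rounds.

Finally, give each initial cluster either label and put $\mathbf x=y\mathbf z$. Divide the data by their largest norm and $\lambda$ by its square. This rescales the iterates and preserves all residuals and gaps. The dimension is $22p+1$. Taking $p=\lfloor(d-1)/22\rfloor$ and $q$ a sufficiently small constant multiple of $L$ completes the proof. ■

### 3.4 Representatives and Generalization

An algorithm has *uniform replacement stability* $\eta_n$ if replacing one training datum changes its real-valued prediction at any point by at most $\eta_n$. We now obtain the guarantee sought in [5] with few representatives.

**THEOREM 3.4.** *Let $n\ge2$, $\chi^2/n\le\lambda\le\chi^2$ and $\varepsilon=n^{-4}$. Start $\mathcal A_{\rm split}$ with one cluster per class, and consider either of the following settings.*

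1. *The kernel is linear on a ball in $\mathbb R^d$. Then a suitable $T=O(d^2\log^2n)$ is used, and there are at most $2T^d$ representatives.*
2. *The kernel is $e^{-\|\mathbf x-\mathbf x'\|^2/2}$ on a fixed ball in $\mathbb R^m$, with $m$ fixed. Each threshold is the midpoint of a longest piece into which the residuals cut $[0,\varepsilon/200]$. Then a suitable $T=O(\log^{2m+2}n)$ is used, and there are $O(\log^{m(2m+3)}n)$ representatives.*

*In both settings, $\|\mathbf w_T-\mathbf w^*\|\le\chi/(\lambda n^2)$ on every dataset, and the algorithm has uniform replacement stability $\eta_n=(1+2/n)\chi^2/(\lambda n)$. For i.i.d. data and $\delta\in(0,1)$, the classifier $\widetilde h=\operatorname{sign}\langle\mathbf w_T,\phi(\cdot)\rangle$ satisfies, with probability at least $1-\delta$,*

$$\Pr[\widetilde h(\mathbf x)\ne y]\le\frac1n\sum_i[r_i(\mathbf w_T)]_++\eta_n+(2n\eta_n+1)\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{3.10}$$

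*Proof.* Once $\Delta_T\le n^{-4}$, inequality (2.1) and $\sqrt\lambda\le\chi$ give the distance bound. The stability and (3.10) then follow from Fact IV and the triangle inequality. It remains to bound $T$ and the number of clusters.

In the first setting, Theorem 3.2 bounds $T$. Within a class, a cluster is determined by its position relative to $T-1$ hyperplanes. There are at most $\sum_{j\le d}\binom{T-1}j\le T^d$ such positions.

In the second setting, we use the expansion behind the fast Gauss transform [20]. The feature map has coordinates $e^{-\|\mathbf x\|^2/2}\mathbf x^{\nu}/\sqrt{\nu!}$, indexed by multi-indices $\nu$. For $\|\mathbf x\|\le\rho$, the coordinates of degree at least $s$ have total squared norm at most $\rho^{2s}/s!$. Thus $s=O(\log n)$ achieves any fixed inverse-polynomial accuracy, and Theorem 3.2 applies with $d=O(\log^mn)$.

Each threshold is at distance at least $\varepsilon/(400(n+1))$ from every residual, and $\|\mathbf w_t\|\le\sqrt n$. Truncate both the feature expansion and the series for $e^{-\|\mathbf x\|^2/2}$. This gives a polynomial of degree $O(\log n)$ that approximates $\langle\mathbf w_t,\phi(\cdot)\rangle$ on the ball to within half that distance. Within a class, each split is therefore determined by the sign of a polynomial of degree $O(\log n)$ that is nonzero on the data of that class. Fact V bounds the number of clusters by $O((T\log n)^m)$. ■

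## 4 Discussions

Theorem 3.4 and Remark 2.2 show an exponential difference between the two classes of algorithms. On the real line, accuracy $1/n$ can require $\Omega(n)$ representatives chosen from the data alone. Algorithm $\mathcal A_{\rm split}$ reaches it with $O(\log^2n)$.

The upper bound also yields exact termination. Suppose the $\mathbf z_i$ lie in $\mathbb Z^d$, and their entries and the rational number $\lambda$ have at most $b$ bits. Put $B=b+\log(nd)$. The minimizer of any $R_{\mathcal P}$ is the projection of a point $(2\lambda n)^{-1}\sum_{i\in S}\mathbf z_i$ onto a flat defined by at most $d$ independent equations $\sum_{i\in C}r_i=0$. By Cramer's rule, its coordinates have a common denominator at most $2^{O(dB)}$. The same holds for $\mathbf w^*$. By (2.1) and Theorem 3.2, we get $\mathbf w_t=\mathbf w^*$ after $O(d^4B^2)$ rounds, compared with the $n$ rounds allowed in [13].

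Theorem 3.1 applies beyond classification. Taking $\Pi=[-1,1]$ gives the least absolute deviations algorithm of [13] on a bounded domain. Next, consider a two-stage linear program with fixed recourse and costs, a bounded first-stage region in $\mathbb R^d$, and $n$ scenarios whose recourse values are finite there. Let $\Pi$ be the convex hull of the basic dual solutions. Let $v_i$ be the right-hand side of scenario $i$, as a function of the first-stage decision, multiplied by its probability. Splitting by optimal dual solution, as in [16], produces a $0$-run. If $s$ coefficients are random, then $d_1\le s+1$ and $d_2\le d+1$. The optimal value is thus approximated to within $\varepsilon$ after

$$O\big(sd\,\log(nM/\varepsilon)\log(\Delta_1/\varepsilon)\big)$$

rounds. The exponential bound of [10] also covers continuous distributions and controls the cost of a computed solution. Our bound concerns finitely many scenarios, and it controls the iterates when $\Psi$ contains a strongly convex term, however small.

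Several ingredients of the proof come from earlier work. Charging each round to a set of small total weight follows Clarkson's analysis of linear programming [6]. The weights (3.2) are the usual sensitivity bounds of $\ell_1$ regression [7]. Bern and Eppstein [1] introduced the description of soft-margin SVMs by sums of segments. Volume is a classical measure of progress in cutting-plane methods, where it is applied to a set of candidate solutions and requires central query points. Here it is applied to each cluster, and no central query is needed.

The results have limits. We do not claim that $\mathcal A_{\rm split}$ is the fastest SVM solver, since Vaidya's method [18] needs fewer passes over the data in the worst case. The bound on rounds is polynomial in $d$, but the bound on representatives is exponential in $d$. The lower bound uses a small $\lambda$ and a specially chosen initial partition.

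## 5 Conclusion

We determined the worst-case number of rounds of SVM training by cluster splitting, up to a constant factor. For linear and Gaussian kernels in fixed input dimension, the method recovers the stability and PAC bound of the exact SVM from polylogarithmically many cluster centers. One open question is whether a simple merging rule can keep the number of clusters polynomial in $d$ while preserving a polynomial number of rounds. Another is whether the volume argument extends to the Bienstock–Zuckerberg algorithm [2], in which precedence constraints couple the clusters.

## Appendix: Standard Facts

- **Fact I** (minimax theorem [9]). For every partition $\mathcal P$ with $\inf F_{\mathcal P}$ finite, there are $\pi_C\in\Pi$ such that $\Psi+\sum_C\langle\pi_C,v_C\rangle\ge\inf F_{\mathcal P}$ on $W$. Indeed, this expression is convex in $\mathbf w$, and it is affine and continuous in $(\pi_C)$, which ranges over a compact convex set.

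- **Fact II** (see [7]). For a $k$-dimensional subspace $U\subseteq\mathbb R^n$, there are $m_i\ge0$ with $\sum_im_i=k$ and $|u_i|\le m_i\|u\|_1$ for all $u\in U$. To see this, take an Auerbach basis $e^1,\dots,e^k$ of $(U,\|\cdot\|_1)$. Its vectors have norm $1$, and the coefficients of any $u$ are at most $\|u\|_1$ in absolute value. Put $m_i=\sum_j|e^j_i|$.

- **Fact III** (Cramer's rule and Hoffman's bound [15, chapter 10]). In a fixed dimension, a cone generated by $q\ge2$ rational vectors with $O(q)$-bit entries is defined by $q^{O(1)}$ homogeneous inequalities with $O(q)$-bit integer coefficients. The distance of any point from the cone is at most $2^{O(q)}$ times its largest violation of these inequalities.

- **Fact IV** ([4]; see also Lemma 3.1 of [5]). The exact SVM has uniform replacement stability $\chi^2/(\lambda n)$. Every deterministic algorithm with uniform replacement stability $\eta_n$ satisfies (3.10), with its own empirical hinge loss as the first term.

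- **Fact V** (Warren [19]). For $T\ge m$, any $T$ real polynomials of degree at most $s$ in $m$ variables realize at most $(4esT/m)^m$ sign patterns in $\{1,-1\}^T$.
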